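# Lagrangian-Preserving and Quota Approximations for Rooted Network Design with General Connectivity Requirements and Concave Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study network design in undirected graphs with edge costs and edge capacities. Each client has a nondecreasing concave utility for the number of edge-disjoint paths joining it to a common root. This model contains the single-root case of the linear-penalty problem of Nagarajan, Sharma, and Williamson [21]. We give an 8-approximation algorithm that is Lagrangian multiplier preserving, that is, it loses nothing on the penalties. We also give a 76-approximation algorithm for finding the cheapest network whose total utility meets a given quota, a problem that extends $k$-MST to arbitrary edge-connectivity. To our knowledge, no constant factor was known for either guarantee. Both results rest on a new rounding theorem, which extends the tree packing of Bang-Jensen, Frank, and Jackson [2], with a larger constant, to augmentations of an arbitrary existing network.

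## 1 Introduction

The algorithm of Goemans and Williamson [10] for the prize-collecting Steiner tree problem does more than approximate the optimum. The cost of its tree plus *twice* its penalty is at most twice the optimum. An algorithm satisfying

$$\text{cost}+\beta\cdot\text{penalty}\le\beta\cdot\mathsf{OPT}$$

is called a *Lagrangian multiplier preserving* (LMP) $\beta$-approximation. This property is behind the constant-factor algorithms for $k$-MST of Blum, Ravi, and Vempala [3] and Garg [8], as Chudak, Roughgarden, and Williamson [6] explain; see [9] for a recent improvement. It thereby also gives algorithms for the *quota* problem, in which a provider must reach a revenue target at minimum cost [15]. It even yields a guarantee on the provider's net profit, which cannot be approximated in the ordinary sense [7].

Nagarajan, Sharma, and Williamson [21] brought general connectivity requirements into prize-collecting network design. In their prize-collecting survivable network design problem (PCSNDP), a pair of vertices pays a fixed penalty for each missing edge-disjoint path. They obtain a 2.54-approximation by rounding the penalty variables at a threshold and applying Jain's algorithm [14]. Hajiaghayi, Khandekar, Kortsarz, and Nutov [13] later obtained a constant factor for all-or-nothing and submodular penalties. For 0-1 requirements, Ahmadi et al. [1] reach the factor 2.

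None of these guarantees is LMP. To preserve penalties exactly, threshold rounding draws its threshold $\alpha$ uniformly from $[0,1)$, and the resulting cost factor $\int_0^1 2\,d\alpha/(1-\alpha)$ diverges. Direct iterated rounding is obstructed already for trees, as Könemann et al. [16] show.

Quota problems with higher connectivity have been studied in the all-or-nothing model. Lau, Naor, Salavatipour, and Singh [17] and Chekuri and Korula [5] give $O(\log n\log k)$-approximations for the cheapest 2-edge-connected subgraph on at least $k$ vertices. The latter authors identify the lack of an LMP property as the obstacle to using $k$-MST techniques. Safari and Salavatipour [24] obtain a constant factor in complete metric graphs. In general graphs, two versions are tied to the densest $k$-subgraph problem: all-or-nothing utilities with large connectivity [17], and arbitrary source-sink pairs, even with connectivity one [12].

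In this paper we show that the LMP and quota guarantees for trees extend to arbitrary connectivity when these two features are absent. We assume that all clients connect to a common root, and that their utilities are gradual in the sense of [21]: each further path is worth no more than the previous one. The graph, costs, capacities and requirements are otherwise arbitrary.

Our first result is an LMP 8-approximation for this rooted problem. We round any fractional solution, at 8 times its cost in expectation, so that every client receives at least its fractional utility in expectation. This does not improve the ordinary ratio of 2.54. What it adds is that no factor is lost on the penalties.

Our second result is a 76-approximation for the rooted quota problem with concave utilities, with the quota met in full. One special case asks for the cheapest set of new edges that increases, in a given network, the edge-connectivity to the root of at least $k$ terminals. The terminals may start with different connectivities. When the given network is empty, this is rooted $k$-MST.

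The main tool is a rounding theorem for adding one path per client to an existing network. When every client must gain a path, the primal-dual method of Williamson et al. [25] applies. When the existing network is empty, the theorem follows from the arborescence packing of Bang-Jensen, Frank, and Jackson [2], made polynomial for weighted graphs by Post and Swamy [23]. We follow the plan of [2], which is to split off edges in the manner of Lovász [19] and Mader [20] and then undo the splitting. In our setting, however, the existing edges cannot be split, and different clients have different minimum cuts. We show that entire augmenting paths of one client can be split off without harming any client of higher priority. We also show that a minimal directed augmentation has out-degree at most three, which lets us undo the splitting without accumulating losses.

Section 2 proves the rounding theorem and the LMP guarantee. Section 3 formulates the quota problem and gives an algorithm, which Section 4 analyzes. Section 5 lists open problems.

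## 2 The rooted prize-collecting survivable network design problem

### 2.1 The problem definition

The input is an undirected graph $G=(V,E)$, possibly with parallel edges, a root $\rho$, and nonnegative integer costs $c_e$ and capacities $a_e$. A *network* is an integer vector $F$ with $0\le F\le a$. Every vertex other than $\rho$ is a *client*. We write $\delta(S)$ for the edges with exactly one end in $S$. For a vector $x\ge0$ and a client $v$, let

$$\lambda_x(v)=\min\{x(\delta(S)) : v\in S\subseteq V-\rho\}.$$

For a network, this is the maximum number of edge-disjoint $v$-$\rho$ paths.

Client $v$ has a nondecreasing concave utility $u_v$ with $u_v(0)=0$, which is constant beyond an integer requirement $r_v$. It is piecewise linear with integer breakpoints and rational slopes, and is given by its list of pieces. Steiner vertices have utility zero. The total utility and total penalty of $x$ are

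$$U(x)=\sum_v u_v(\lambda_x(v)),\qquad \Pi(x)=\sum_v u_v(r_v)-U(x).$$

The prize-collecting problem is to minimize $c(F)+\Pi(F)$. Its relaxation is

$$\text{Min}\quad c(x)+\sum_v\bigl(u_v(r_v)-u_v(t_v)\bigr)\qquad\text{subject to}\qquad\text{(R-PCSNDP)}$$

$$x(\delta(S))\ge t_v\quad\forall\, v\in S\subseteq V-\rho;\qquad 0\le x\le a;\qquad 0\le t\le r.$$

By concavity this is a linear program, and it can be solved in polynomial time. If $u_v(j)=\pi_v\min(j,r_v)$, it is the single-root case of the program in [21].

**Theorem 1.** *Given a rational vector $0\le x\le a$, one can compute in polynomial time an explicit distribution over networks $F$ such that $\mathbb E[c(F)]\le 8c(x)$ and, for every client $v$,*

$$\lambda_F(v)\ge\lfloor\lambda_x(v)\rfloor\ \text{ always},\qquad \Pr\bigl[\lambda_F(v)\ge\lfloor\lambda_x(v)\rfloor+1\bigr]\ge\lambda_x(v)-\lfloor\lambda_x(v)\rfloor .$$

**Corollary 1.** *For the rooted problem with concave utilities, deterministic polynomial-time algorithms find networks $F$ and $F'$ such that, for all $0\le x\le a$,*

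$$c(F)+8\,\Pi(F)\le 8\bigl(c(x)+\Pi(x)\bigr),\qquad U(F')-c(F')\ge U(x)-8c(x).$$

*Proof.* Utilities are nondecreasing and linear between consecutive integers, so the distribution of Theorem 1 has expected utility at least $U(x)$. Apply the theorem to the vector $x$ that optimizes the relevant right-hand side, and return the best network in the support. ∎

### 2.2 Idea of the algorithm

We buy the integer parts of the connectivities with the following result.

**Jain's theorem [14].** *If $0\le x\le a$ and $k_v\le\lambda_x(v)$ are integers, then a network $H$ with $c(H)\le2c(x)$ and $\lambda_H(v)\ge k_v$ for all $v$ can be found in polynomial time.*

It remains to give each client one more path with the right probability. Fix a network $H$. We call $\lambda_H(v)$ the *level* of $v$, and denote the minimum cuts of $v$ by

$$\mathcal C_v=\{S : v\in S\subseteq V-\rho,\ H(\delta(S))=\lambda_H(v)\}.$$

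A *link* is a pair of distinct vertices, and we use $\delta(S)$ for links as well. A set of links *raises* $v$ if it crosses every member of $\mathcal C_v$. Adding such a set to $H$ increases the connectivity of $v$ by at least one.

**Theorem 2.** *Let $H$ be a network, let $y\ge0$ be a rational vector on the links, and let $\tau_v\in[0,1]$ be rationals with $y(\delta(S))\ge\tau_v$ for all clients $v$ and all $S\in\mathcal C_v$. One can compute in polynomial time an explicit distribution over link sets $A$ such that*

$$\Pr[pq\in A]\le6\,y(pq)\ \text{ for every link }pq,\qquad \Pr[A\text{ raises }v]\ge\tau_v\ \text{ for every client }v.$$

To apply this, call an edge $e$ *available* if $H_e<a_e$. Buying a link means buying one copy of the cheapest available edge between its ends, and the link has the cost of that edge. Links with no available edge are never bought.

For $0\le x\le a$, let $\hat x(pq)$ be the sum of $x_e$ over the available edges joining $p$ and $q$. Every unavailable edge has $x_e\le H_e$. Hence

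$$c(\hat x)\le c(x),\qquad \hat x(\delta(S))\ge\lambda_x(v)-\lambda_H(v)\quad\text{for all }S\in\mathcal C_v. \tag{1}$$

*Proof of Theorem 1.* Obtain $H$ from Jain's theorem with $k_v=\lfloor\lambda_x(v)\rfloor$. By (1), Theorem 2 applies with $y=\hat x$ and $\tau_v=\max(0,\lambda_x(v)-\lambda_H(v))$. Add the random link set to $H$. The expected cost is at most $2c(x)+6c(x)$. If $\tau_v=0$, then already $\lambda_H(v)\ge\lceil\lambda_x(v)\rceil$. Otherwise $\lambda_H(v)=\lfloor\lambda_x(v)\rfloor$, and $\tau_v$ is the fractional part of $\lambda_x(v)$. ∎

The remainder of this section proves Theorem 2.

### 2.3 Minimum cuts and routes

We begin with standard uncrossing facts.

**Lemma 1.** *Let $S\in\mathcal C_v$ and $T\in\mathcal C_w$.*

*(a) If $w\in S$, then $S\cup T\in\mathcal C_v$ and $S\cap T\in\mathcal C_w$.*

*(b) If $w\notin S$ and $v\notin T$, then $S-T\in\mathcal C_v$ and $T-S\in\mathcal C_w$.*

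*(c) If $T_i\in\mathcal C_{w_i}$ for $i=1,2,3$, and $w_i\notin T_j$ whenever $i\ne j$, then $H(\delta(T_1\cap T_2\cap T_3))=0$.*

*Proof.* Write $d(S)=H(\delta(S))$. Parts (a) and (b) hold because $d(S)+d(T)$ is at least $d(S\cup T)+d(S\cap T)$, and also at least $d(S-T)+d(T-S)$.

For (c), let $T_i'$ be the part of $T_i$ outside the other two sets. We use the known inequality [19]

$$\sum_i d(T_i)\ge d(T_1\cap T_2\cap T_3)+\sum_i d(T_i').$$

It can be checked edge by edge, since the membership patterns $111,100,010,001$ differ pairwise in two places. As $w_i\in T_i'$, we have $d(T_i')\ge d(T_i)$, and (c) follows. ∎

By (a), each $\mathcal C_v$ is closed under union and intersection. Let $\mathrm{cl}_v(b)$ be the smallest member of $\mathcal C_v$ containing the vertex $b$, or $V$ if there is none. These sets can be read from the residual graph of a maximum flow [22].

An *arc* is an oriented link. A *route* of $v$ is a sequence of arcs $(p_1,q_1),\dots,(p_m,q_m)$ such that, with $q_0=v$,

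$$p_h\in\mathrm{cl}_v(q_{h-1})\qquad\text{for }h=1,\dots,m.$$

Its *end* is $q_m$. Thus a route is a partial augmenting path in which only the new links are recorded. We write $\chi_R$ for the vector counting the links of a route $R$, and $\chi_{pq}$ for the unit vector of a link, with $\chi_{vv}=0$.

Number the clients $v_1,\dots,v_n$ so that the pairs $(\lambda_H(v),\tau_v)$ are lexicographically nonincreasing. If a minimum cut of $v$ contains an earlier client $w$, then the two clients have the same level. Therefore

$$S\in\mathcal C_v,\ \ w\in S,\ \ w\text{ earlier than }v\quad\Longrightarrow\quad S\in\mathcal C_w\ \text{ and }\ \tau_w\ge\tau_v. \tag{2}$$

Let $M_i$ be the union of the members of $\mathcal C_{v_i}$ that contain no earlier client. It is either empty or itself a member of $\mathcal C_{v_i}$.

### 2.4 Splitting off the routes of a client

In this subsection we fix $i$ with $M_i\neq\emptyset$, and write $v=v_i$ and $M=M_i$. The *far side* of a set $S$ is whichever of $S$ and $V-S$ does not contain $v$.

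**Lemma 2.** *Let $w\in\{v_1,\dots,v_i\}$, let $X$ be the far side of some $S\in\mathcal C_w$, and let $b\in M$.*

*(a) $X-\mathrm{cl}_v(b)$ is the far side of a member of $\mathcal C_w$.*

*(b) If $b\notin X$, then $\mathrm{cl}_v(b)\cap X=\emptyset$.*

*(c) A route of $v$ with $q_0,\dots,q_{m-1}\in M$ and $q_m\in X$ has an arc entering $X$.*

*Proof.* Let $T=\mathrm{cl}_v(b)\subseteq M$. If $v\in S$, then Lemma 1(a) gives $S\cup T\in\mathcal C_w$ and $S\cap T\in\mathcal C_v$. If $v\notin S$, then $w$ is earlier than $v$, so $w\notin T$. Lemma 1(b) then gives $S-T\in\mathcal C_w$ and $T-S\in\mathcal C_v$. In both cases (a) holds and $T-X\in\mathcal C_v$. Minimality of $T$ now gives (b).

For (c), take the first $h$ with $q_h\in X$. By (b), $p_h\notin X$. ∎

By part (c), such a route can stand in for a direct link from $v$ to its end. We show next that routes of total weight $\tau_v$ can be exchanged for direct links without violating any relevant constraint.

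Define a digraph $N_i$ on $V$ as follows. For every $b\in M$, $p\in\mathrm{cl}_v(b)$ and $q\notin\mathrm{cl}_v(b)$, it has an edge from $b$ to $q$ with label $(p,q)$. No edge enters $v$, and no edge has its tail outside $M$. The labels along a path from $v$ form a route with $q_0,\dots,q_{m-1}\in M$.

A *preflow* is a vector $f\ge0$ on the edges of $N_i$ whose excess $\beta(q)$, inflow minus outflow, is nonnegative at every $q\ne v$. Let $\mathrm{use}_f(pq)$ be the total flow on edges labelled $(p,q)$ or $(q,p)$. For a link vector $y$, put

$$y_f=y-\mathrm{use}_f+\sum_{q\ne v}\beta(q)\chi_{vq}.$$

Call $y\ge0$ *$i$-feasible* if $y(\delta(S))\ge\tau_w$ for all $w\in\{v_1,\dots,v_i\}$ and all $S\in\mathcal C_w$.

**Lemma 3.** *If $y$ is $i$-feasible, then $N_i$ has a flow $f$ of value $\tau_v$ from $v$ to $V-M$ such that $\mathrm{use}_f\le y$ and $y_f$ is $i$-feasible.*

*Proof.* The preflows $f$ with $\mathrm{use}_f\le y$ and $y_f$ $i$-feasible form a polytope containing $0$. Choose one that maximizes the sum of its coordinates.

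Suppose that $\sum_{q\notin M}\beta(q)<\tau_v$. Let $P$ consist of $v$ and the vertices of $M$ with positive excess, and let $T=\bigcup_{b\in P}\mathrm{cl}_v(b)$. Then $T\in\mathcal C_v$, so $y_f(\delta(T))\ge\tau_v$. The terms $\beta(q)\chi_{vq}$ contribute less than $\tau_v$ to this cut. Hence there are $b\in P$ and a link $pq$ with

$$p\in\mathrm{cl}_v(b),\qquad q\notin\mathrm{cl}_v(b),\qquad \mathrm{use}_f(pq)<y(pq). \tag{3}$$

Call $X$ *tight* if it is the far side of some $S\in\mathcal C_w$, with $w\in\{v_1,\dots,v_i\}$ and $y_f(\delta(S))=\tau_w$.

*Claim.* For this $b$, the link in (3) can be chosen with both ends in every tight set that contains $b$.

*Proof of the claim.* We may assume that some tight set contains $b$. Then $b\neq v$ and $y_f(vb)\ge\beta(b)>0$.

Let $X$ and $Y$ be tight sets containing $b$, arising from clients $w$ and $w'$. Lemma 1 uncrosses the two cuts into a member of $\mathcal C_w$ and a member of $\mathcal C_{w'}$. Up to order and complementation, these are either $X-Y$ and $Y-X$, or $X\cap Y$ and $X\cup Y$. The link $vb$ joins $X\cap Y$ to $V-(X\cup Y)$, so

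$$y_f(\delta(X-Y))+y_f(\delta(Y-X))\le\tau_w+\tau_{w'}-2y_f(vb).$$

Since $y_f$ is $i$-feasible, the first alternative is impossible. In the second, submodularity forces both constraints to hold with equality, so $X\cap Y$ is tight. Thus there is a smallest tight set $X_0$ containing $b$.

By Lemma 2(a), $y_f(\delta(X_0-\mathrm{cl}_v(b)))\ge y_f(\delta(X_0))$. The link $vb$ has positive weight, and crosses $X_0$ but not $X_0-\mathrm{cl}_v(b)$. So some link of positive $y_f$-weight crosses $X_0-\mathrm{cl}_v(b)$ but not $X_0$. Its ends are some $p\in X_0\cap\mathrm{cl}_v(b)$ and $q\in X_0-\mathrm{cl}_v(b)$. Neither end is $v$, so $y(pq)-\mathrm{use}_f(pq)=y_f(pq)>0$. This proves the claim.

Now increase $f$ by a small $\varepsilon>0$ on the edge from $b$ to $q$ labelled $(p,q)$. The result is a preflow whose use is at most $y$, and $y_f$ changes by $\varepsilon(\chi_{vq}-\chi_{vb}-\chi_{pq})$. Consider a tight set $X$.

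- If $b\in X$, then $p,q\in X$. So $vq$ and $vb$ cross $X$, and $pq$ does not.
- If $b\notin X$, then $p\notin X$ by Lemma 2(b). So $vb$ does not cross $X$, and $vq$ crosses it exactly when $pq$ does.

No tight constraint changes, and the others remain satisfied for small $\varepsilon$. This contradicts the choice of $f$. Hence $\sum_{q\notin M}\beta(q)\ge\tau_v$.

Decompose $f$ into cycles and paths from $v$. Keep paths of total weight $\tau_v$ that end outside $M$, and discard everything else. Discarding a cycle only increases $y_f$. Discarding weight $\mu$ of a route $R$ with end $q$ adds $\mu(\chi_R-\chi_{vq})$ to $y_f$, which preserves $i$-feasibility by Lemma 2(c). ∎

### 2.5 Proof of Theorem 2

A set of arcs *serves* a client $w$ if it has an arc leaving each $S\in\mathcal C_w$. The underlying links then raise $w$. Whether an arc set serves a client can be tested with one maximum flow.

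**Lemma 4.** *Let $D$ be an inclusionwise minimal arc set serving a set $W$ of clients. Then every client $v$ is the tail of at most three arcs of $D$. If $v$ is the tail of at least one, then $D$ serves $v$.*

*Proof.* By minimality, each arc has a *witness*: a set in $\mathcal C_w$, for some $w\in W$, that this arc and no other arc of $D$ leaves.

Suppose there are four arcs $(v,q_j)$, with witnesses $T_j\in\mathcal C_{w_j}$. Each $T_j$ contains $v$, and hence contains all four heads except $q_j$. If a set is formed from the $T_j$ by unions and intersections, then any arc of $D$ leaving it is one of these four. So no arc leaves such a set if it contains all four heads.

If $w_h\in T_j$ for some $h\ne j$, then $T_j\cup T_h\in\mathcal C_{w_j}$ contains all four heads, a contradiction. Otherwise Lemma 1(c) shows that $Z=T_1\cap T_2\cap T_3$ has $H(\delta(Z))=0$. Then $T_4\cup Z\in\mathcal C_{w_4}$ contains all four heads, again a contradiction.

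For the second statement, let $(v,q)\in D$ have witness $T\in\mathcal C_w$, and suppose that no arc leaves some $S\in\mathcal C_v$. Then $q\in S$, so no arc leaves $T\cup S$. But $v\in T$ implies $T\cup S\in\mathcal C_w$, a contradiction. ∎

**Splitting.** Let $y^n=y$. For $i=n,\dots,1$, put $y^{i-1}=y^i$ if $M_i=\emptyset$. Otherwise take the flow $f_i$ given by Lemma 3 for $y^i$, and put $y^{i-1}=(y^i)_{f_i}$.

From here on we use only this recurrence, the inequalities $\mathrm{use}_{f_i}\le y^i$, and the fact that $f_i$ is a flow of value $\tau_{v_i}$ from $v_i$ to $V-M_i$. These conditions form a single linear system of polynomial size, which we have just shown to be feasible. We compute all the flows at once by solving it.

**Undoing the splitting.** For $i=0,\dots,n$ we construct a random arc set $D_i$ such that

$$\Pr[(p,q)\in D_i]\le3y^i(pq)\ \text{ for every arc},\qquad \Pr[D_i\text{ serves }v_j]\ge\tau_{v_j}\ \text{ for all }j\le i. \tag{4}$$

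Start with $D_0=\emptyset$. Suppose $D_{i-1}$ is given, and let $v=v_i$.

If $M_i=\emptyset$, then $\mathrm{cl}_v(v)$ contains an earlier client $w$. By (2), $\mathcal C_v\subseteq\mathcal C_w$ and $\tau_w\ge\tau_v$. So $D_i=D_{i-1}$ satisfies (4).

Otherwise decompose $f_i$ into routes $R$ with weights $\mu_R$, ignoring cycles. Let $\beta(q)$ be the weight of the routes ending at $q$, and let $\bar y=y^i-\sum_R\mu_R\chi_R\ge0$. Then

$$\sum_q\beta(q)=\tau_v,\qquad y^{i-1}\le\bar y+\sum_q\beta(q)\chi_{vq}.$$

We modify $D_{i-1}$ in four steps.

1. *Prune.* In each outcome, delete arcs until the set is minimal subject to serving the same clients among $v_1,\dots,v_{i-1}$. By Lemma 4, at most three arcs have tail $v$, and none does unless $v$ is served.

2. *Label.* For each arc $(v,q)$ and each arc $(q,v)$, divide its occurrences into *new* ones, of total probability at most $3\beta(q)$, and *old* ones, of total probability at most $3\bar y(vq)$. This is possible by (4) for $D_{i-1}$. All other arcs are old.

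3. *Add.* Let $\theta$ be the current probability that $v$ is served, and repeat the following while $\theta<\tau_v$.

   The expected number of new arcs with tail $v$ is at most $3\theta<3\sum_q\beta(q)$. So for some $q\notin M_i$, the new arc $(v,q)$ has probability less than $3\beta(q)$.

   If $\mathrm{cl}_v(q)=V$, call an outcome eligible when it does not serve $v$. Otherwise $\mathrm{cl}_v(q)$ contains an earlier client $w$, because $q\notin M_i$. In this case call an outcome eligible when it serves $w$ but not $v$. Since $\tau_v\le1$, and $\tau_w\ge\tau_v$ by (2), the eligible outcomes have probability at least $\tau_v-\theta$.

   Adding $(v,q)$ to an eligible outcome makes it serve $v$. Indeed, this arc leaves every $S\in\mathcal C_v$ that omits $q$, and every $S\in\mathcal C_v$ that contains $q$ belongs to $\mathcal C_w$ by (2). Add $(v,q)$ as a new arc to eligible outcomes until its probability reaches $3\beta(q)$ or $\theta$ reaches $\tau_v$. The last sentence of step 1 remains true, and the loop ends within $|V|$ rounds.

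4. *Expand.* Distribute the new occurrences of $(v,q)$ among the routes ending at $q$, giving probability at most $3\mu_R$ to route $R$. Replace each occurrence by the arcs of its route. Treat the new occurrences of $(q,v)$ in the same way, using the reversed arcs of the routes.

Call the result $D_i$. By Lemma 2(c), if a new arc leaves a minimum cut of one of $v_1,\dots,v_i$, then so does one of the arcs replacing it. This gives the second part of (4). Each arc $(p,q)$ is present with probability at most

$$3\bar y(pq)+3\sum_R\mu_R\chi_R(pq)=3y^i(pq),$$

which gives the first part. The links underlying $D_n$ therefore have the properties stated in Theorem 2.

We store each distribution as a list of outcomes. Selecting a sub-event of prescribed probability divides at most one outcome in two, and we make polynomially many such selections. All probabilities are multiples of $1/L$, where $L$ is a common denominator of $y$, $\tau$ and the solution of the linear system. So the construction takes polynomial time. ∎

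When $H=0$, the union of two witnesses is again a minimum cut, and the bound three in Lemma 4 becomes one. The same proof then gives the factor 2 that follows from [2].

## 3 The quota problem with general connectivity requirements

### 3.1 Definition and formulation of the problem

The input is that of Section 2.1 together with a quota $Q\le U(a)$. We seek a cheapest network $F$ with $U(F)\ge Q$. Let $\mathsf{OPT}$ denote its cost.

**Theorem 3.** *The rooted quota problem with concave utilities, arbitrary edge capacities and arbitrary edge-connectivity requirements has a deterministic polynomial-time 76-approximation algorithm.*

Theorem 1 meets the quota in expectation, but the utility may come from rare and very expensive outcomes. For trees, one deletes distant clients and cuts an expensive tree into subtrees. Here a client may be cheap to raise on its own while the relaxation raises it through an expensive structure shared with other clients. A part of that structure need not raise anyone. We therefore strengthen the relaxation.

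Fix an integer $B\ge1$, our guess for $\mathsf{OPT}$. Call a network a *base* if it uses every zero-cost edge to capacity. Relative to a base $H$, we consider only links that can be bought, and each of them costs at least 1. A link set *anchors* a vertex $s$ at level $k\ge0$ if it crosses every set $S$ with

$$s\in S\in\mathcal C_v\quad\text{for some client }v\text{ of level at most }k.$$

**Lemma 5.** *In polynomial time one can find a link set anchoring $s$ at level $k$ whose cost is at most three times the minimum, or determine that none exists.*

Call $s$ *$k$-near* if this algorithm returns a set of cost at most $3B$. Let

$$\pi_v^H=u_v(\lambda_H(v)+1)-u_v(\lambda_H(v))$$

be the *prize* for raising $v$. For a set $W$ of clients and a level $k$, consider the program

$$\text{Max}\quad\sum_{v\in W:\ \lambda_H(v)\le k}\pi^H_v\tau_v\qquad\text{subject to}\qquad(\mathrm{LP}(k))$$

$$y(\delta(S))\ge\tau_v\quad\forall v,\ S\in\mathcal C_v;\qquad c(y)\le1;\qquad y,\tau\ge0,$$

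where $y$ is restricted to links with both ends $k$-near. Since links cost at least 1, every feasible solution has $\tau\le1$. Let $\sigma(H,W)$ be the largest optimal value as $k$ ranges over the levels of the clients. It is computable in polynomial time.

The next two lemmas say that no network of cost at most $B$ gains prize more than $\sigma B$, and that we can collect prize at rate $\sigma/18$ in small installments.

**Lemma 6.** *Every network $F^*$ with $c(F^*)\le B$ satisfies*

$$\sum_{v\in W}\pi^H_v\bigl(\lambda_{F^*}(v)-\lambda_H(v)\bigr)\le\sigma(H,W)\,B.$$

**Lemma 7.** *If $\sigma(H,W)>0$, then in polynomial time one can find a link set $A$ that raises clients of $W$ with total prize $\gamma>0$, such that*

$$c(A)\le 36B\qquad\text{and}\qquad c(A)\le18\gamma/\sigma(H,W).$$

Our relaxation is the polytope $P_B$ of points $(x,t)$ that satisfy the constraints of (R-PCSNDP) together with

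$$c(x)\le B,\qquad\sum_v u_v(t_v)\ge Q, \tag{5}$$

$$\sum_{v\in W}\pi_v^H\bigl(t_v-\lambda_H(v)\bigr)\le\sigma(H,W)\,B\qquad\text{for all bases }H\text{ and all }W. \tag{6}$$

By Lemma 6, $P_B$ is nonempty whenever $B\ge\mathsf{OPT}$.

### 3.2 Algorithm

We use the round-or-cut method of Carr et al. [4]. Given a point, the procedure in Figure 1 returns either a violated inequality or a network.

---

1. If $(x,t)$ violates a constraint of (R-PCSNDP) or (5), return a violated linear inequality.
2. Find a base $H$ with $c(H)\le4B$ and $\lambda_H(v)\ge\lfloor t_v+\frac12\rfloor$ for all $v$.
3. Put $W_0=\{v:t_v>\lambda_H(v)\}$ and $\Delta=\sum_{v\in W_0}\pi^H_v(t_v-\lambda_H(v))$. Set $W=W_0$.
4. While the total prize of $W_0-W$ is less than $\Delta$:
   - if (6) fails for $(H,W)$, return that inequality;
   - otherwise select a link set by Lemma 7, and remove the clients it raises from $W$.
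5. Return $H$ together with the union of the selected link sets.

**Fig. 1.** The rounding procedure for a point $(x,t)$. The base $H$ stays fixed during step 4.

---

## 4 Analysis for the quota algorithm

### 4.1 The performance guarantee

We first prove Theorem 3 assuming Lemmas 5–7.

Step 2 is the rounding of [21, Lemma 1] with threshold $1/2$, which uses an idea of Levi, Lodi, and Sviridenko [18]. We include the short argument. Let $x'=\min(2x,a)$, and suppose $x(\delta(S))\ge j-\frac12$ for an integer $j$. Let $h$ be the total capacity of the edges of $\delta(S)$ with $2x_e>a_e$. If $h\ge j$, then $x'(\delta(S))\ge j$. Otherwise $h\le j-1$, and

$$x'(\delta(S))\ge h+2\left(j-\tfrac12-h\right)\ge j.$$

So Jain's theorem applied to $x'$ gives the required connectivities at cost at most $4B$. We then add all zero-cost edges to capacity.

Every $v\in W_0$ has $0<t_v-\lambda_H(v)<\frac12$. Hence in each round of step 4,

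$$\sum_{v\in W}\pi_v^H\bigl(t_v-\lambda_H(v)\bigr)\ \ge\ \Delta-\frac12\sum_{v\in W_0-W}\pi^H_v\ >\ \frac\Delta2 .$$

If (6) holds, then $\sigma(H,W)>\Delta/(2B)$. A selected set that collects prize $\gamma$ therefore costs at most $36B\gamma/\Delta$. Each round removes a client from $W$, so there are at most $n$ rounds.

The rounds before the last collect less than $\Delta$ in total, so together they cost at most $36B$. The last round costs at most $36B$ as well. A returned network $F$ thus has

$$c(F)\le 4B+36B+36B=76B,\qquad U(F)\ge U(H)+\Delta\ge\sum_v u_v(t_v)\ge Q.$$

It respects the capacities, since each link is bought at most once.

All inequalities defining $P_B$ have polynomial encoding length. Run the ellipsoid method [11] with Figure 1 as its separation routine. In polynomial time it either obtains a network as above, or proves that $P_B$ is empty, in which case $\mathsf{OPT}>B$.

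The case $\mathsf{OPT}=0$ can be tested directly. Otherwise, binary search over the integers in $[1,c(a)]$ finds a value $B$ for which the method succeeds and $\mathsf{OPT}>B-1$. Then $B\le\mathsf{OPT}$, which proves Theorem 3. ∎

### 4.2 Proof of Lemma 5

The root needs no anchor, so let $s$ be a client. Call a family of subsets of $V-\rho$ a *ring* if all its members contain $s$ and it is closed under union and intersection.

A cheapest link set crossing all members of a ring can be found by a shortest path computation. Take both orientations of every link. Add free arcs from each vertex $b$ to all vertices of the smallest member containing $b$, or to $\rho$ if there is no such member. An $s$-$\rho$ path leaves every member, and it cannot do so by a free arc. Conversely, suppose $\rho$ is not reachable from $s$ using free arcs and a link set $J$. Then the reachable set is a union of members, so it is a member that $J$ does not cross.

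We cover the required sets using at most three rings. Each ring consists only of sets that every anchor must cross, so the lemma will follow.

If $\lambda_H(s)=0$, first cover the ring $\mathcal C_s$, and let $H'$ be $H$ plus these links. Otherwise let $H'=H$. In either case $\lambda_{H'}(s)>0$. For the rest of this proof, minimum cuts and closures refer to $H'$. The sets still to be crossed are the minimum cuts that contain $s$ of the clients in

$$O=\{v:\ \lambda_{H'}(v)=\lambda_H(v)\le k,\ \ \mathrm{cl}_v(s)\ne V\}.$$

For $v,w\in O$, write $w\preceq v$ if $w\in\mathrm{cl}_v(s)$. By Lemma 1(a), this is equivalent to $\mathrm{cl}_w(s)\subseteq\mathrm{cl}_v(s)$, so $\preceq$ is a preorder. By Lemma 1(c), three pairwise incomparable clients would give a cut of value zero between $s$ and $\rho$, which is impossible. Dilworth's theorem therefore partitions $O$ into at most two chains, and bipartite matching finds them.

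If $w\preceq v$, then every minimum cut of $v$ that contains $s$ also contains $w$. By Lemma 1(a), the required sets belonging to one chain thus form a ring. Its smallest member containing $b$, if there is one, is the intersection of the sets $\mathrm{cl}_v(s)\cup\mathrm{cl}_v(b)$ over the chain. So both rings can be covered optimally in polynomial time. ∎

### 4.3 Proof of Lemma 6

Let $y=\widehat{F^*}$ and $g_v=\min_{S\in\mathcal C_v}y(\delta(S))$. By (1), $c(y)\le B$ and $g_v\ge\lambda_{F^*}(v)-\lambda_H(v)$.

Call a set $T\in\bigcup_w\mathcal C_w$ *idle* if $y(\delta(T))=0$. Partition $V$ into *cells*, placing two vertices in the same cell when they lie in the same idle sets. Every link in the support of $y$ lies within a cell. Let $y^Z$ be the restriction of $y$ to the cell $Z$.

*Claim.* If $v\in Z$ and $S\in\mathcal C_v$, then $y^Z(\delta(S))\ge g_v$.

To see this, let $T\in\mathcal C_w$ be idle. Replace $S$ by

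- $S\cap T$, if $v\in T$;
- $S\cup T$, if $v\notin T$ and $w\in S$;
- $S-T$, otherwise.

By Lemma 1, the new set belongs to $\mathcal C_v$. It agrees with $S$ on the side of $T$ containing $v$, and contains all or none of the other side. The support links crossing it are therefore exactly those that cross $S$ and lie on the same side of $T$ as $v$. Doing this for every idle set in turn yields $S'\in\mathcal C_v$ with $y(\delta(S'))=y^Z(\delta(S))$. This proves the claim.

Consider a cell $Z$ containing a client with $g_v>0$. Choose such a client $v$ of largest level, and let $k$ be that level. Suppose an idle set $T$ with $H(\delta(T))\le k$ meets $Z$. Then it contains $v$, so $T\in\mathcal C_v$, which contradicts $g_v>0$. Hence the support of $y$ anchors every vertex of $Z$ at level $k$. Since $y$ is integral, its support costs at most $B$. So all vertices of $Z$ are $k$-near.

By the claim, $y^Z/c(y^Z)$ is feasible for $\mathrm{LP}(k)$, with $\tau_w=g_w/c(y^Z)$ for clients $w\in Z$ and $\tau_w=0$ elsewhere. Thus

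$$\sum_{w\in W\cap Z}\pi^H_w\,g_w\le\sigma(H,W)\,c(y^Z).$$

This inequality is trivial for the remaining cells. Summing over all cells proves the lemma. ∎

### 4.4 Proof of Lemma 7

The main step is to cut an expensive augmentation into cheap ones.

**Lemma 8.** *Let $A$ be a link set whose endpoints are all $k$-near, and let $A$ raise a set $W'$ of clients of level at most $k$. In polynomial time one can find link sets, each of cost at most $36B$ and of total cost at most $3c(A)$, such that every client of $W'$ is raised by one of them.*

*Proof.* We arrange links of $A$ into a tree, show that parts of the tree need anchors only at their boundary, and then divide the tree.

**Building the tree.** The nodes of the tree $\Gamma$ are links of $A$, together with a dummy root node of cost zero whose endpoints are both $\rho$. Process the clients of $W'$ in order of nonincreasing level.

When $v$ is processed, let $Z$ be the set of endpoints of the current nodes. Choose a route $(p_1,q_1),\dots,(p_m,q_m)$ of $v$ that uses links of $A$ and satisfies $\mathrm{cl}_v(q_m)\cap Z\ne\emptyset$, with $m\ge0$ as small as possible. Such a route exists. Otherwise, the union of the closures of the ends of all routes within $A$ would be a member of $\mathcal C_v$ that $A$ does not cross.

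Choose $p_{m+1}\in\mathrm{cl}_v(q_m)\cap Z$. Minimality of $m$ gives

$$\mathrm{cl}_v(q_{i-1})\cap Z=\emptyset\quad\text{and}\quad p_j\notin\mathrm{cl}_v(q_{i-1})\qquad\text{for }1\le i<j\le m+1. \tag{7}$$

In particular, the links $e_i=p_iq_i$ are not yet in $\Gamma$. They are also distinct. A repetition in the same direction contradicts (7). A repetition in the opposite direction, with $i<j$, gives $\mathrm{cl}_v(q_j)\subseteq\mathrm{cl}_v(q_{i-1})$, so arcs $i,\dots,j$ could be deleted.

Let $e_{m+1}$ be an existing node with endpoint $p_{m+1}$. Make $e_{i+1}$ the parent of $e_i$ for $i=1,\dots,m$, and *assign* $v$ to $e_1$. Since $p_1\in\mathrm{cl}_v(v)$, every minimum cut of $v$ contains an endpoint of its assigned node.

*Claim.* Let $K$ be a set of nodes, and let $\partial K$ be the set of nodes outside $K$ that are adjacent to it in $\Gamma$. Suppose $w$ is assigned to a node of $K$, and no link of $K$ crosses $S\in\mathcal C_w$. Then $S$ contains an endpoint of a node of $\partial K$.

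*Proof of the claim.* Suppose not. Call a node *inner* if it belongs to $K$ and has both endpoints in $S$. Any node of $K\cup\partial K$ with an endpoint in $S$ is then inner. In particular, the node to which $w$ is assigned is inner. The dummy is not.

Let $v$ be the first processed client whose route contains an inner link. It was processed no later than $w$, so $\lambda_H(v)\ge\lambda_H(w)$. Let $e_i,\dots,e_j$ be a maximal run of consecutive inner links on this route. The node $e_{j+1}$ is not inner, by maximality if $j<m$ and by the choice of $v$ if $j=m$. It is adjacent to $e_j$, so $p_{j+1}\notin S$.

If $v\in S$, then $S\in\mathcal C_v$. Since $q_j\in S$, we get $p_{j+1}\in\mathrm{cl}_v(q_j)\subseteq S$, a contradiction.

So $v\notin S$. Then $q_{i-1}\notin S$, because $q_{i-1}$ is either $v$ or an endpoint of the non-inner neighbor $e_{i-1}$ of $e_i$. Let $T=\mathrm{cl}_v(q_{i-1})$, which belongs to $\mathcal C_v$ by (7). There are two cases.

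- If $w\notin T$, then $T-S\in\mathcal C_v$. This set contains $q_{i-1}$ but not $p_i\in T$, contradicting the minimality of $T$.
- If $w\in T$, then $T\cup S\in\mathcal C_v$. This set contains $q_j$, and hence $p_{j+1}$. So $p_{j+1}\in T$, contradicting (7).

This proves the claim.

It follows that the links of $K$, together with level-$k$ anchors for the endpoints of $\partial K$, raise every client assigned to $K$. Anchoring both endpoints of a node costs at most $6B$, and also raises the clients assigned to that node.

**Dividing the tree.** Put $C=c(A)$. If $\Gamma$ costs at most $24B$, return all of its links as a single set. Otherwise scan $\Gamma$ from the leaves up. Mark a node when its cost, plus the cost of the unmarked components hanging directly below it, exceeds $24B$. This marks at least one and at most $C/(24B)$ nodes. Then mark all lowest common ancestors of marked nodes, for a total of at most $C/(12B)$ marks.

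Each component of unmarked nodes now costs at most $24B$ and has at most one marked child. We form link sets of two kinds.

- A component with a marked child forms one set, together with anchors for its at most two marked neighbors. There are at most $C/(12B)$ such sets, and each spends at most $12B$ on anchors.
- Every other component has exactly one marked neighbor, its parent. For each marked node, merge these components into groups of cost at most $24B$, all but at most one of which cost more than $12B$. Use one empty group if there are no such components. Each group forms one set, together with anchors for the marked node. There are at most $C/(12B)+C/(12B)$ groups, and each spends at most $6B$ on anchors.

Every client of $W'$ is raised by one of these sets. Each set costs at most $36B$, and their total cost is at most $C+C+C$. ∎

*Proof of Lemma 7.* Write $\sigma=\sigma(H,W)$. Apply Theorem 2 to an optimal solution of a program $\mathrm{LP}(k)$ of value $\sigma$. The random link set has expected cost at most 6, and all its endpoints are $k$-near. The clients of $W$ of level at most $k$ that it raises have expected total prize at least $\sigma$. So some outcome $A$ raises such clients with total prize $\gamma_0>0$ and has $c(A)\le6\gamma_0/\sigma$.

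Apply Lemma 8 to this outcome. The resulting sets have total cost at most $18\gamma_0/\sigma$, and the prizes they collect in $W$ sum to at least $\gamma_0$. Among those collecting a positive prize, the one with the smallest ratio of cost to prize satisfies the lemma. ∎

## 5 Conclusions

With a common root and concave utilities, the LMP and quota guarantees known for trees hold, up to constant factors, for arbitrary edge-connectivity requirements and capacities. The main question left open is whether the factor 8 in Theorem 1 can be reduced to 2. No smaller factor is possible, as a long unit-cost cycle with $x_e=1/2$ shows. The factor 2 would unify the Goemans–Williamson guarantee with the rooted case of Jain's theorem, and would improve the ratio 2.54 for rooted instances. Further questions are the following.

- Does Theorem 2 hold with the factor 2 for every existing network?
- Do the results extend to element-connectivity? Our use of Lemma 1(c) relies on a property of edge cuts in graphs.
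- Can the constant in Theorem 3 be brought close to that of $k$-MST, and can the ellipsoid method be avoided?
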